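# Recurrent Neural Language Models as Non-minimal Finite-state Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Elman recurrent neural network (RNN) language models with the Heaviside activation define the same distributions as deterministic probabilistic finite-state automata. The known translation, however, turns an automaton with $N$ states over $K$ symbols into a network that visits up to $NK$ distinct hidden vectors. We ask how much of this redundancy is unavoidable when the network may be arbitrarily wide. For $K\le N^2$, we show that the answer is about $N\sqrt K$. Every automaton can be simulated with $O(N\sqrt{K\log K})$ hidden states, and almost every automaton requires $\Omega(N\sqrt K)$. Measured in entropy, the bounds agree up to an additive constant: the hidden state carries $\frac12\log K\pm O(1)$ bits beyond the $\log N$ that identify a state. The lower bound holds for every monotone activation and limits the extraction of automata by quantization. We also show that the activation matters. For large $N$ and $K$, tanh and sigmoid networks need $(1-o(1))NK$ hidden states, whereas ReLU networks need polynomially fewer.

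## 1 Introduction

Our question involves three notions. A **language model** (LM) is a probability distribution over strings. The **size** of an RNN is its number of neurons. Its **hidden states** are the distinct vectors that it reaches on some input.

Svete and Cotterell (2023) proved that Heaviside Elman RNN LMs are equivalent to deterministic probabilistic finite-state automata (DPFSAs). In one direction, each hidden state becomes a state of an automaton. In the other, following Minsky (1954), the network stores the automaton's state together with the last symbol read. Composing the two translations therefore replaces an $N$-state automaton over $K$ symbols by one with up to $NK$ states. How close to the *minimal* automaton can an RNN get? Put differently, how much must it remember that has no bearing on the future?

The answer matters whenever we search for an automaton inside a network. Extraction methods treat clusters of hidden vectors, or cells of a grid, as states (Omlin and Giles, 1996), and can return machines much larger than the target (Weiss et al., 2018). Some of this excess may come from training or from the extraction method. We determine how much is forced by the architecture.

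Throughout, logarithms are binary, $N,K\ge2$, and
$$M := N\min\{\sqrt K,\,N\}.$$
Table 1 collects the results.

| Activation | Measure | Almost every DPFSA requires | Every DPFSA admits |
|---|---|---|---|
| Heaviside | hidden states | $M/32$ | $O(N\min\{\sqrt{K\log K},N\})$ |
| Heaviside | entropy | $\log M-19$ | $\log M+6$ |
| ReLU | hidden states | $M/32$ | $O(N\min\{K^{0.98},N\})$ |
| tanh, sigmoid | hidden states | $NK-(N+K)(5+2\log_NK)$ | $NK+1$ |

*Table 1: The cost of simulating a DPFSA with an RNN of unrestricted size. Theorems 5.2–5.4 make "almost every" precise.*

It has long been known that some automata force a first-order RNN to split their states (Goudreau et al., 1994). We know of no earlier asymptotic bound between the trivial $N$ and Minsky's $NK$ in the range $K\le N$.

## 2 Finite-state Language Models

Let $\Sigma$ be an alphabet of $K$ symbols and let $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$.

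**Definition 2.1.** A **DPFSA** $\mathcal A$ consists of a set $Q$ of $N$ states, an initial state $q_0$, a transition function $\delta\colon Q\times\Sigma\to Q$, and a distribution $p(\cdot\mid q)$ over $\overline\Sigma$ for every state $q$. Writing $q(w)$ for the state reached on $w$, it assigns $w$ the probability
$$\mathcal A(w)=p(\mathrm{EOS}\mid q(w))\prod_{t=1}^{|w|}p(w_t\mid q(w_{<t})).$$

A missing transition is represented by probability $0$ and an arbitrary target.

**Definition 2.2.** A transition function is **accessible** if every state equals $q(w)$ for some $w$. A DPFSA has **full support** if all $p(y\mid q)$ are positive. It is **reduced** if it is accessible, has full support, and generates different distributions over strings from different states.

Reduced DPFSAs are the minimal DPFSAs with full support. Every accessible $\delta$ underlies one, because we can give the states distinct EOS probabilities.

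We view $\delta$ as a table with **rows** $Q$ and **columns** $\Sigma$. A pair $(q,y)$ is a **cell**, and $\delta(q,y)$ is its **target**.

## 3 Recurrent Neural Language Models

We write $\mathbf e_q$ and $\mathbf e_y$ for one-hot vectors.

**Definition 3.1.** An **Elman RNN** with activation $\sigma$ computes $\mathbf h(\varepsilon)=\mathbf h_0$ and
$$\mathbf h(wy)=\sigma\big(\mathbf U\mathbf h(w)+\mathbf V\mathbf e_y+\mathbf b\big),$$
where $\sigma$ acts coordinate-wise. Its **hidden states** are the elements of $\{\mathbf h(w):w\in\Sigma^*\}$. An **RNN LM** uses $\mathbf f(\mathbf E\mathbf h(w))$ as its next-symbol distribution, where $\mathbf E$ is a matrix and $\mathbf f$ is the softmax or the sparsemax.

Any other symbol embedding can be absorbed into $\mathbf V$. The sparsemax is the Euclidean projection onto the probability simplex. An **HRNN** uses the Heaviside activation $H(x)=\mathbb 1\{x>0\}$.

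**Definition 3.2.** An RNN LM **simulates** $\mathcal A$ if its next-symbol distribution after every $w$ is $p(\cdot\mid q(w))$. It is **weakly equivalent** to $\mathcal A$ if it gives every string the same probability. An RNN **tracks** $\delta$ if $\mathbf h(w)=\mathbf h(w')$ implies $q(w)=q(w')$.

Simulation implies weak equivalence. Our constructions simulate, while our lower bounds need only tracking.

**Lemma 3.3.** *An RNN LM that is weakly equivalent to a reduced DPFSA tracks its transition function.*

Proofs not given in the main text are in Appendix A.

**On the output layer.** All constructions below work with the sparsemax for every DPFSA, and with the softmax for every DPFSA with full support.

## 4 Simulating DPFSAs with Few Hidden States

Our main result can be summarized as follows.

**Theorem 4.1 (Informal).** *For $K\le N^2$, about $N\sqrt K$ hidden states are necessary and sufficient for HRNN LMs to simulate DPFSAs.*

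This section proves sufficiency, and §5 proves necessity.

### 4.1 From Tables to Networks

A **feature** is a function on cells of the form $g(q,y)=\sigma(u(q)+v(y))$, with $u$ and $v$ real-valued. A list of features $\mathbf g=(g_1,\dots,g_D)$ **spans** $\delta$ if, for every $c\in Q$, the indicator of $\delta^{-1}(c)$ is a linear combination of them.

**Lemma 4.2.** *If $\mathbf g$ spans $\delta$, then any DPFSA with transition function $\delta$ is simulated by an RNN LM of size $D+1$ in which $\mathbf h(wy)=(\mathbf g(q(w),y),\sigma(0))$. In particular, if $\mathbf g$ takes $L$ values, the RNN has at most $L+1$ hidden states.*

It therefore suffices to partition the cells into few **classes**, each with a single target, and to find features that are constant on every class and span the class indicators. Constancy is the difficult requirement. A neuron that detects one class must not distinguish between the members of any other.

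Minsky's construction merges cells that have the same target and lie in the same column. We will also merge cells that share neither a row nor a column.

### 4.2 The Band Construction

We write $\operatorname{Ent}$ for Shannon entropy.

**Theorem 4.3.** *Let $\mathcal A$ be a DPFSA.*

1. *Some HRNN LM simulates $\mathcal A$ with $O(N\min\{\sqrt{K\log K},N\})$ hidden states.*
2. *For every random non-empty string $X$, some HRNN LM simulates $\mathcal A$ with $\operatorname{Ent}(\mathbf h(X))\le\log M+6$.*

We describe the construction here and choose its parameters in Appendix A.

**Blocks and stars.** Fix $n\ge1$. Give every row $q$ a label $\alpha(q)\in[n]$ and every column $y$ a label $\beta(y)\in[n]$, all uniform and independent. **Block** $(i,j)$ is the set $\alpha^{-1}(i)\times\beta^{-1}(j)$.

A **star** is a set of cells within a single row or a single column. Note that a star equals the product of the rows and the columns that it meets.

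The cells with target $c$ in block $(i,j)$ are the edges of a bipartite graph between rows and columns. Let $\nu_{cij}$ be the size of its largest matching. By Kőnig's theorem, these cells can be partitioned into stars $T_{cijr}$ with $1\le r\le\nu_{cij}$. We set $T_{cijr}=\emptyset$ for larger $r$, and call $r$ the **index** of the cells in $T_{cijr}$.

**Lemma 4.4.** *Let $\lambda_c=|\delta^{-1}(c)|/n^2$. The expected index of any fixed cell with target $c$ is at most $2+\lambda_c$. Moreover,*
$$\mathbb E\sum_{c\in Q}\max_{i,j}\nu_{cij}\le \frac{2eNK}{n^2}+N(2\log n+2).$$

**Merging along bands.** **Band** $t$ consists of the cells with $\alpha(q)+\beta(y)=t$. Our classes are the non-empty sets
$$C_{tcr}=\bigcup_{i+j=t}T_{cijr}.$$
They partition the table. Since there are fewer than $2n$ bands, the number of classes is at most
$$2n\sum_c\max_{i,j}\nu_{cij}.\tag{1}$$
Ignoring logarithms, its expectation is $O(N(K/n+n))$, which is smallest at $n\approx\sqrt K$.

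**Detecting a class.** Let $F_t=\{(q,y):\alpha(q)+\beta(y)>t\}$. Its indicator is a Heaviside feature. For a class $C=C_{tcr}$, let $R$ and $Y$ be the sets of rows and columns that it meets, and consider the feature
$$H\Big(2\big(\alpha(q)+\beta(y)-t\big)+\mathbb 1\{q\in R\}+\mathbb 1\{y\in Y\}-1\Big).\tag{2}$$
It equals $1$ on all bands above $t$ and $0$ on all bands below $t$.

On a cell $(q,y)$ of a block $(i,j)$ with $i+j=t$, it equals $1$ exactly when $q\in R$ and $y\in Y$. Distinct blocks of a band share no row and no column. Hence this happens exactly when the star $T_{cijr}$ meets both row $q$ and column $y$, that is, when $(q,y)\in T_{cijr}$. Thus (2) is the indicator of $F_t\cup C$.

Both $F_t$ and $F_t\cup C$ are unions of classes, so these features are constant on every class. Their difference is the indicator of $C$, so together they span $\delta$. Lemma 4.2 now applies.

### 4.3 Other Activation Functions

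The band construction relies on saturation: above band $t$, the Heaviside function erases the dependence of (2) on $R$ and $Y$. A ReLU would retain it and split other classes. We can still beat Minsky's construction polynomially by replacing the bands with the induced matchings of Alon, Moitra and Sudakov (2012).

**Theorem 4.5.** *Every DPFSA is simulated by a ReLU RNN LM with $O(N\min\{K^{0.98},N\})$ hidden states.*

For tanh and the sigmoid, we record a routine bound, which §5.2 shows to be asymptotically optimal.

**Proposition 4.6.** *If $\sigma$ is continuous and not a polynomial, every DPFSA is simulated by an RNN LM with activation $\sigma$ and at most $NK+1$ hidden states.*

## 5 Lower Bounds on the Number of Hidden States

### 5.1 Monotone Activation Functions

We prove a statement that remains meaningful for networks with infinitely many hidden states. A **probe** is a finite binary decision tree with tests of the form $h_i>\theta$ or $h_i\ge\theta$ and with leaves labeled by states. It **reads** $\delta$ from an RNN if it maps $\mathbf h(w)$ to $q(w)$ for every $w$.

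Any $S$ distinct vectors can be separated by such a tree with $S$ leaves, by repeatedly splitting on a coordinate in which two of them differ. An RNN that tracks $\delta$ with $S$ hidden states therefore has a probe with $S$ leaves.

A **staircase** is a set of cells $\{(q,y):u(q)+v(y)>0\}$, where $u(q)+v(y)$ is never $0$. A **tree partition** of the table consists of the non-empty leaf sets of a decision tree that tests membership in staircases. The **margins** of a set of cells are its numbers of cells in each row and each column.

A family of disjoint non-empty sets $C_1,\dots,C_\ell$ is **rigid** if it is determined by its union and its margins. That is, if $C_1',\dots,C_\ell'$ partition the same union and each $C_i'$ has the margins of $C_i$, then $C_i'=C_i$ for all $i$.

**Lemma 5.1.** *Every subfamily of a tree partition is rigid.*

This extends to trees the classical argument that a staircase is determined by its margins (Ryser, 1957; Fishburn et al., 1991). For example, the two targets of the parity automaton occupy the two diagonals of a $2\times2$ table. These have equal margins and can be exchanged, so they do not form a tree partition. This is why parity requires state splitting.

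In general, a probe induces a tree partition on whose classes $\delta$ is constant. By rigidity, the margins and targets of the classes describe $\delta$ completely. If there are too few classes, this description is shorter than most tables allow.

**Theorem 5.2.** *For all but a $2^{-NK}$ fraction of accessible transition functions $\delta$, the following holds for every RNN with a non-decreasing activation. Every probe that reads $\delta$ has at least $M/32$ leaves. In particular, if the RNN tracks $\delta$, it has at least $M/32$ hidden states.*

The extra states cannot be confined to rare transitions. Call a random string $WY$ **balanced** if $q(W)$ is uniform on $Q$ and $Y$ is a uniform symbol independent of $W$.

**Theorem 5.3.** *For all but a $2^{-NK}$ fraction of accessible transition functions $\delta$, every RNN with a non-decreasing activation that tracks $\delta$ satisfies*
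$$\operatorname{Ent}(\mathbf h(WY))\ge\log M-19$$
*for every balanced $WY$.*

This matches Theorem 4.3 up to an additive constant, for all $N$ and $K$.

### 5.2 Injective Activation Functions

An injective activation merges two cells only if their pre-activations are equal. Such coincidences are linear equations in $N+K$ vectors, so few patterns of them are possible.

**Theorem 5.4.** *For all but a $2^{-(N+K)}$ fraction of accessible transition functions $\delta$, every RNN with an injective activation that tracks $\delta$ has more than*
$$NK-(N+K)(5+2\log_NK)$$
*hidden states.*

The bound is $(1-o(1))NK$ whenever $N,K\to\infty$ with $\log K=o(N\log N)$.

## 6 Discussion

**Forced memory.** For $K\le N^2$, Theorem 5.3 implies that the hidden state has at least $\frac12\log K-19$ bits of entropy given the automaton's state. These bits do not affect the distribution of any continuation. Minsky's construction spends up to $\log K$ such bits, so half of its worst-case overhead is removable and half is not. The cause is the additive interaction between state and input. A second-order RNN, which multiplies the two, needs only $N$ hidden states (Goudreau et al., 1994).

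**Extracting automata.** Suppose we cut the range of each neuron into finitely many intervals, so that the resulting grid box of $\mathbf h(w)$ determines $q(w)$. The occupied boxes can be separated by a probe with one leaf each. By Theorem 5.2, for almost every automaton there are at least $M/32$ of them, however the network was trained and however the intervals were chosen. The theorem concerns tests on single neurons. In our constructions, a linear map recovers the state exactly.

**A note on depth.** The bounds on the number and the entropy of hidden states in §5.1 also hold for stacked Elman RNNs, if the hidden state comprises all layers. Their proofs use only that grouping cells by hidden state gives a tree partition. To obtain one, first split the cells until the new value of layer 1 is constant on each part. Within a part, the new value of layer 2 depends only on the row, and any set of rows is a staircase. Continuing upward separates all joint states.

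## 7 Related Work

The closest work is by Goudreau et al. (1994), who showed that first-order threshold RNNs with a feedforward output stage implement every finite-state recognizer, but only if states may be split. Minsky (1954), Kremer (1995), and Svete and Cotterell (2023) use splittings with $NK$ states. Our results quantify how much splitting is needed. Empirically, Oliva and Lago-Fernández (2020) find eight clusters in an Elman network trained on a language whose minimal automaton has five states.

A different line of work minimizes the number of neurons (Alon, Dewdney and Ott, 1991; Indyk, 1995; Horne and Hush, 1996; Svete et al., 2024). We leave the size unrestricted and do not optimize it. We note, however, that the band construction needs at most two neurons per class, plus one. The $\Omega(NK)$ bound on size announced by Svete and Cotterell (2023) therefore does not hold in that generality, and we make no use of it.

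Two of our ingredients are borrowed. The maximization argument behind Lemma 5.1 comes from discrete tomography (Fishburn et al., 1991). The coordinate-swapping matchings in Theorem 4.5 are a bipartite version of those in Alon, Moitra and Sudakov (2012, §2.2).

## 8 Conclusion

An Elman RNN can represent the distribution of any DPFSA, but over large alphabets it can almost never do so with close to the minimal number of states. For $K\le N^2$, the unavoidable blow-up is $K^{1/2+o(1)}$ with the Heaviside activation and asymptotically $K$ with tanh or the sigmoid. Adding neurons does not reduce it.

## Limitations

Two gaps remain. The Heaviside bounds on the number of hidden states differ by a factor of up to $O(\sqrt{\log K})$, although they match up to a constant for $K\ge N^2$. For ReLU networks, we only place the exponent of $K$ between $1/2$ and $0.98$.

The lower bounds are counting arguments with unoptimized constants, and they say nothing about any particular automaton. Structured automata can be much cheaper. In an $n$-gram LM, for instance, the state already determines the last symbol. Finally, we do not treat gated architectures or softmax outputs with infinite weights.

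## Ethics Statement

This work is mathematical, and we foresee no ethical concerns arising from it.

## A Proofs

### A.1 Tracking and Simulation

**Proof of Lemma 3.3.** Let $\mathcal A_q$ be the distribution over strings generated from state $q$. It has total mass $1$, since the EOS probabilities are bounded away from zero.

Under $\mathcal A$, the probability of $wz$ is a positive factor depending on $w$ times $\mathcal A_{q(w)}(z)$. Under the RNN LM, it is a factor depending on $w$ times a function of $\mathbf h(w)$ and $z$. This factor is also positive, by weak equivalence and full support.

If $\mathbf h(w)=\mathbf h(w')$, then $\mathcal A_{q(w)}$ and $\mathcal A_{q(w')}$ are therefore proportional, and hence equal. Since $\mathcal A$ is reduced, $q(w)=q(w')$. ∎

**Proof of Lemma 4.2.** Write $\mathbf g(q,y)=\sigma(\mathbf u(q)+\mathbf v(y))$, and choose a matrix $\mathbf P$ with $\mathbf P\mathbf g(q,y)=\mathbf e_{\delta(q,y)}$. Define a linear map on $\mathbb R^{D+1}$ by
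$$\mathbf P'(\mathbf x,z)=\mathbf P\mathbf x+\big(z-\sigma(0)\,\mathbf 1^\top\mathbf P\mathbf x\big)\mathbf e_{q_0}.$$
Then $\mathbf P'(\mathbf 0,1)=\mathbf e_{q_0}$ and $\mathbf P'(\mathbf g(q,y),\sigma(0))=\mathbf e_{\delta(q,y)}$.

Let $\mathbf A$ have columns $(\mathbf u(q),0)$ and let $\mathbf V$ have columns $(\mathbf v(y),0)$. Set $\mathbf U=\mathbf A\mathbf P'$, $\mathbf b=\mathbf 0$, and $\mathbf h_0=(\mathbf 0,1)$. Induction on $|w|$ gives $\mathbf P'\mathbf h(w)=\mathbf e_{q(w)}$ and $\mathbf h(wy)=(\mathbf g(q(w),y),\sigma(0))$.

Finally, set $\mathbf E=\boldsymbol\Lambda\mathbf P'$, where column $q$ of $\boldsymbol\Lambda$ is $p(\cdot\mid q)$ for the sparsemax and $\ln p(\cdot\mid q)$ for the softmax. ∎

### A.2 Upper Bounds

**Proof of Lemma 4.4.** Fix a cell $x$ with target $c$. Its index is at most the size of a largest matching among the cells of its block with target $c$. A matching contains at most two cells that share a row or a column with $x$. Every other cell falls into the block of $x$ with probability $n^{-2}$. This proves the first claim.

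The cells with target $c$ contain at most $|\delta^{-1}(c)|^r/r!$ matchings of size $r$. Each lies in a given block with probability $n^{-2r}$. For positive integers $r\ge2e\lambda_c$, we obtain
$$\Pr[\nu_{cij}\ge r]\le\lambda_c^r/r!\le(e\lambda_c/r)^r\le2^{-r}.$$
Let $r_0=\lceil\max\{2e\lambda_c,2\log n\}\rceil$. A union bound over the blocks gives
$$\mathbb E\max_{i,j}\nu_{cij}\le r_0+\sum_{r>r_0}n^22^{-r}\le r_0+1\le2e\lambda_c+2\log n+2.$$
Now sum over $c$, using $\sum_c\lambda_c=NK/n^2$. ∎

**Proof of Theorem 4.3.** First consider the $N^2$ features
$$H\big(\mathbb 1\{q=q'\}+\mathbb 1\{\delta(q',y)=c\}-1\big),\qquad q',c\in Q.\tag{3}$$
They span $\delta$, and exactly one of them is non-zero on each cell. By Lemma 4.2, they give at most $N^2+1$ hidden states and $\operatorname{Ent}(\mathbf h(X))\le2\log N$. It remains to prove the bounds involving $K$.

*Part 1.* Take $n=\lceil\sqrt{K/\log K}\rceil$ in the band construction. By Lemma 4.4, the expectation of (1) is $O(nN\log K)=O(N\sqrt{K\log K})$. Some labeling attains at most this value.

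*Part 2.* Take $n=\lceil\sqrt K\rceil$ and put $a_c=2+\lambda_c$, so that $\sum_ca_c\le3N$. The vector $\mathbf h(X)$ is a function of the band $t$, the target $c$, and the index $r$ of the last cell used by $X$. The numbers
$$\pi(t,c,r)=\frac{(1-1/a_c)^{r-1}}{6nN}$$
sum to at most $1$. For a fixed labeling, Gibbs' inequality and the bound $\ln\frac a{a-1}\le\frac1{a-1}$ give
$$\operatorname{Ent}(\mathbf h(X))\le\mathbb E_X[-\log\pi(t,c,r)]\le\log(6nN)+(\log e)\,\mathbb E_X\Big[\frac{r-1}{a_c-1}\Big].$$
By Lemma 4.4, the last expectation averages to at most $1$ over labelings. Since $n\le2\sqrt K$, some labeling gives entropy at most $\log(12eN\sqrt K)<\log(N\sqrt K)+6$. ∎

**Proof of Theorem 4.5.** The indicator of a rectangle $R\times Y$ is the feature $\operatorname{ReLU}(\mathbb 1\{q\in R\}+\mathbb 1\{y\in Y\}-1)$. The features (3) are of this kind, which gives the bound $N^2+1$.

For the other bound, let $d\ge0$ be the largest multiple of $4$ with $2^{8d}\le K$. Use the blocks and stars of §4.2 with $n=16^d$, identifying the labels with $[16]^d$. Put $\gamma=\frac34\log3-1>0.188$. The standard entropy estimate gives $\sum_{k\le d/4}\binom dk\le2^{(1-\gamma)d}$.

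*Close and far blocks.* Call a block $(i,j)$ **close** if $i$ and $j$ agree in more than $d/4$ coordinates, and **far** otherwise. A fixed cell lies in a close block with probability at most $\binom d{d/4}16^{-d/4}\le2^{-\gamma d}$.

*Grouping far blocks.* Let $\mathcal C\subseteq\mathbb F_2^d$ be a maximal subspace whose non-zero vectors have weight greater than $d/4$. By maximality, the Hamming balls of radius $d/4$ around its elements cover $\mathbb F_2^d$. Hence $|\mathcal C|\ge2^{\gamma d}$.

Let $z\in\mathcal C$ map $(i,j)$ to the pair $(i^z,j^z)$ obtained by exchanging the entries of $i$ and $j$ on the support of $z$. This group action preserves farness. If $z\ne z'$, then $i^z$ and $j^{z'}$ agree on the support of $z+z'$, so $(i^z,j^{z'})$ is close. In particular, the $|\mathcal C|$ images of a far block are distinct, and the far blocks form at most $n^22^{-\gamma d}$ orbits.

*Classes and features.* Make each cell of a close block a singleton class. For each orbit $O$ of far blocks, each target $c$, and each index $r$, form the class $C=\bigcup_{(i,j)\in O}T_{cijr}$ if it is non-empty. Let $R$ and $Y$ be the sets of rows and columns that $C$ meets.

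Consider a cell of $R\times Y$. If its row and its column come from the same star, it lies in $C$. Otherwise it lies in a close block. Hence $R\times Y$ is the union of $C$ and some singleton classes. The indicators of these rectangles and of the singleton classes are ReLU features. They are constant on every class and span all class indicators.

*Counting.* By Lemma 4.4, the expected number of classes is at most
$$2^{-\gamma d}\big(NK+2eNK+n^2N(2\log n+2)\big).$$
Since $2^{-32}K<n^2\le K$, this is $O(NK^{1-\gamma/8}\log K)=O(NK^{0.98})$. Fix a labeling that attains at most the expectation and apply Lemma 4.2. ∎

**Proof of Proposition 4.6.** For continuous non-polynomial $\sigma$, the span of the functions $\mathbf x\mapsto\sigma(\mathbf a^\top\mathbf x+b)$ is dense in the continuous functions on any compact subset of a Euclidean space (Leshno et al., 1993). Apply this to the $NK$ points $(\mathbf e_q,\mathbf e_y)$. A dense subspace of $\mathbb R^{NK}$ is the whole space, so some $NK$ features span $\delta$. Their joint vector takes at most $NK$ values, and Lemma 4.2 applies. ∎

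### A.3 Lower Bounds

**Proof of Lemma 5.1.** Let $C_1,\dots,C_\ell$ be classes of a tree partition, and let $C'_1,\dots,C'_\ell$ partition their union with the same margins. For a node $a$ of the tree, let $X_a$ be the union of those $C_i$ whose leaves lie at or below $a$. Let $X_a'$ be the union of the corresponding $C_i'$. Then $X_a$ and $X'_a$ have the same margins.

We show that $X_a=X_a'$ by induction from the root, where it holds by assumption. Suppose it holds at $a$. Let $a$ test whether $u(q)+v(y)>0$, and let $a^+$ be the child reached when the test succeeds. Because no summand is zero, $X_{a^+}$ is the *unique* subset $Z\subseteq X_a$ that maximizes
$$\sum_{(q,y)\in Z}\big(u(q)+v(y)\big).$$
This sum depends only on the margins of $Z$. Since $X'_{a^+}\subseteq X_a$ has the margins of $X_{a^+}$, the two sets are equal. Taking complements in $X_a$ handles the other child. At the leaves, we obtain $C_i=C_i'$. ∎

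The remaining proofs use three facts. Let $m=NK$, and let $\delta$ be uniform among all $N^m$ tables.

**(F1)** A given set of $s\ge1$ cells has a single target with probability $N^{1-s}$. These events are independent for disjoint sets.

**(F2)** Conditioning on accessibility multiplies the expectation of a non-negative variable by at most $e^N$. Indeed, repeating one fixed symbol from $q_0$ visits all states with probability $N!/N^N\ge e^{-N}$.

**(F3)** Let $\sigma$ be non-decreasing, and fix strings $w_q$ with $q(w_q)=q$. Sending each cell $(q,y)$ to the leaf of a probe reached by $\mathbf h(w_qy)$ gives a tree partition. To see this, note that $h_i(w_qy)=\sigma(u(q)+v(y))$ with $u(q)=(\mathbf U\mathbf h(w_q)+\mathbf b)_i$ and $v(y)=V_{iy}$. By monotonicity, the cells that pass a test on $h_i$ have strictly larger $u+v$ than those that fail it. After shifting $u$ by a constant, they form a staircase. Since finitely many vectors can be separated by a probe, grouping the cells by the value of $\mathbf h(w_qy)$ also gives a tree partition.

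We also use the estimate $\binom{a+s-1}{s}\le\big(e(1+a/s)\big)^s$.

**Proof of Theorem 5.2.** Let $L=M/32$. A probe that reads an accessible $\delta$ has at least $N$ leaves, so we may assume $L\ge N$. Then $K\ge1024$.

By (F3) and Lemma 5.1, a probe with at most $L$ leaves yields a rigid partition of the table into $\ell\le L$ classes, each with a single target. An ordered rigid partition is determined by how many cells each row and each column gives to each class. The number of unordered rigid partitions with $\ell$ classes is therefore at most
$$\frac1{\ell!}\binom{\ell+K-1}{K}^{N}\binom{\ell+N-1}{N}^{K}\le\frac1{\ell!}\Big[e^2\Big(1+\frac LK\Big)\Big(1+\frac LN\Big)\Big]^m.$$
By (F1), $\delta$ is constant on the classes of a given one with probability $N^{\ell-m}$. Using $\sum_\ell N^\ell/\ell!\le e^N$ and (F2), the fraction of accessible tables that admit such a partition is at most
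$$\Big[e^{2/K}\cdot\frac{e^2}N\Big(1+\frac LK\Big)\Big(1+\frac LN\Big)\Big]^m.$$
Since $L\ge N$,
$$\frac1N\Big(1+\frac LK\Big)\Big(1+\frac LN\Big)\le\frac{2L}{N^2}+\frac{2L^2}{N^2K}\le\frac1{16}+\frac1{512}.$$
The bracket is thus at most $e^{2+1/512}\cdot\frac{33}{512}<\frac12$. ∎

**Proof of Theorem 5.3.** Let $\tau=m/M=\max\{\sqrt K,K/N\}$. We show that classes much larger than $\tau$ cannot cover much of the table.

*One class.* Let $\tau\le s\le m$ and $x=\tau/s$, so that $N^{-2}\le x\le1$. A set of $s$ cells has at most $\mu(s)=\binom{N+s-1}s\binom{K+s-1}s$ possible margins. We have
$$\frac1N\Big(1+\frac Ns\Big)\Big(1+\frac Ks\Big)=\frac1N+\frac1s+\frac K{Ns}+\frac K{s^2}\le\sqrt x+x+x+x^2\le4\sqrt x.$$
Consequently,
$$\mu(s)\,N^{1-s}\,(s/\tau)^{s/2}\le N(4e^2)^s.\tag{4}$$

*All large classes.* Give a rigid family with sizes $s_1,\dots,s_\ell\ge\tau$ the weight $\prod_i(s_i/\tau)^{s_i/2}$. Let $Z(\delta)$ be the total weight of all such families in which every set has a single target.

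An ordered rigid family is determined by its union and its margins. There are at most $2^m$ unions, and at most $2^m$ size sequences for each. By (F1) and (4),
$$\mathbb EZ\le2^m2^m(4e^2)^m\sum_\ell\frac{N^\ell}{\ell!}\le e^N(16e^2)^m.$$
By (F2) and $2N\le m$, the expectation over accessible tables is at most $(16e^3)^m$. Markov's inequality gives $Z(\delta)\le(32e^3)^m$ for all but a $2^{-m}$ fraction of them.

*Fixed prefixes.* Take such a $\delta$, an RNN that tracks it, and any strings $w_q$ with $q(w_q)=q$. Group the cells by the value of $\mathbf h(w_qy)$, and let the classes have sizes $s_i$. Each class has a single target. By (F3) and Lemma 5.1, the classes of size at least $\tau$ form a rigid family, whose weight is at most $Z(\delta)$. For a uniform cell $(q,y)$, the entropy of $\mathbf h(w_qy)$ is therefore
$$\sum_i\frac{s_i}m\log\frac m{s_i}\;\ge\;\log\frac m\tau-\frac1m\sum_{i:\,s_i\ge\tau}s_i\log\frac{s_i}\tau\;\ge\;\log M-2\log(32e^3)\;>\;\log M-19.$$

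*Random prefixes.* Let $WY$ be balanced. Independently for each $q$, draw $W_q$ from the law of $W$ given $q(W)=q$. If $J$ is an independent uniform state, then $W_JY$ has the law of $WY$. Conditioning on $(W_q)_{q\in Q}$ does not increase entropy, and the previous bound applies to each value of this tuple. ∎

**Proof of Theorem 5.4.** Fix strings $w_q$ with $q(w_q)=q$, and group the cells by the value of $\mathbf h(w_qy)$. By tracking, each class has a single target.

For a cell $a=(q,y)$, let $\mathbf x_a=(\mathbf e_q,\mathbf e_y)\in\mathbb R^{N+K}$. The pre-activation $\mathbf U\mathbf h(w_q)+\mathbf b+\mathbf V\mathbf e_y$ equals $\mathbf B\mathbf x_a$ for some matrix $\mathbf B$. Since $\sigma$ is injective, cells $a$ and $a'$ share a class exactly when $\mathbf x_a-\mathbf x_{a'}\in\ker\mathbf B$.

Let $S\subseteq\ker\mathbf B$ be the span of all differences $\mathbf x_a-\mathbf x_{a'}$ between cells of the same class. Two cells share a class exactly when their difference lies in $S$, so $S$ determines the partition. Moreover, $S$ is spanned by $N+K$ such differences, some of which may be zero. Over all networks, at most $(NK)^{2(N+K)}$ partitions can therefore arise.

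Put $\Delta=(N+K)(5+2\log_NK)$. By (F1), $\delta$ is constant on the classes of a given partition with at most $m-\Delta$ classes with probability at most $N^{-\Delta}$. By (F2), the fraction of accessible tables that are tracked with at most $m-\Delta$ hidden states is at most
$$e^N(NK)^{2(N+K)}N^{-\Delta}=e^NN^{-3(N+K)}\le2^{-(N+K)}.\qquad∎$$
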